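# Sharp Sampling Conditions for Splitting Estimators in Nonlinear Multivariate Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting schemes give explicit pseudo-likelihoods for stochastic differential equations with nonlinear drift and additive noise, observed $N$ times with step $h$. Pilipovic, Samson and Ditlevsen proved that the Lie–Trotter (LT) and Strang (S) estimators are asymptotically efficient if the drift is one-sided Lipschitz and $Nh^2\to0$. We expand both estimators, with explicit bias constants, assuming of the design only that $h\to0$ and $Nh\to\infty$. The S estimator is efficient if $Nh^4\to0$, and its drift component is efficient if $Nh^5\to0$. For LT, the exponents are 2 and 3. Each condition is necessary unless its bias constant vanishes. We also give a randomized correction of S, with expected cost $O(N)$, that is efficient whenever $Nh^p\to0$ for some $p$. All results need only two derivatives of the drift in the state variable, and no one-sided Lipschitz condition or mixing rate. They cover the stochastic Lorenz system.

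## 1 Introduction

We consider the stochastic differential equation (SDE)
$$dX_t=F(X_t;\beta)\,dt+\Sigma\,dW_t,\qquad X_0=x_0\in\mathbb R^d,\tag{1}$$
observed at times $t_k=kh$, $0\le k\le N$, where $h\to0$ and $T=Nh\to\infty$. The optimal rates are $\sqrt T$ for $\beta$ and $\sqrt N$ for $\Sigma\Sigma^\top$ (Gobet, 2002). An approximate likelihood attains them only if its discretization bias is small enough, and this limits how fast $N$ may grow.

The Euler contrast requires $Nh^2\to0$ (Florens-Zmirou, 1989). Kessler (1997), Uchida and Yoshida (2012) and Iguchi and Beskos (2023) construct, for each $p$, a contrast that works if $Nh^p\to0$. These contrasts iterate the generator, so the required smoothness grows with $p$. For smooth, globally Lipschitz coefficients, Nguyen (2026) proves efficiency of the exact maximum likelihood estimator under all polynomial designs, and finds the leading bias and sharp design condition of delta-expansion estimators. Bias expansions of this kind go back to Aït-Sahalia and Mykland (2003).

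Pilipovic, Samson and Ditlevsen (2024), hereafter PSD, introduced the LT and S estimators. Their Theorem 5.2 gives efficiency under $Nh^2\to0$, for one-sided Lipschitz drifts with an invertible nonlinear flow. This does not separate S from LT or Euler, although S is far more accurate in their simulations. It also does not cover the Lorenz system, on which those simulations are run. The method has since been extended to Hölder multiplicative noise (Fang et al., 2026) and to Pearson-type noise, again under $Nh^2\to0$ (Pilipovic et al., 2026). The closest work is Jensen et al. (2026), who compute the $h^3$ errors of the one-step Strang mean and variance for scalar $C^5$ drifts and study their effect on the estimator by simulation.

| Estimator | Drift condition | Derivatives in $x$ | Design |
|---|---|---|---|
| Kessler; Uchida–Yoshida | Lipschitz | growing with $p$ | $Nh^p\to0$ |
| Delta expansion of order $K$ | Lipschitz | all | $Nh^{K+1}\to0$ |
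| LT and S in PSD | one-sided Lipschitz | 2 | $Nh^2\to0$ |
| **LT** | polynomial growth | 2 | $Nh^2\to0$; drift: $Nh^3\to0$ |
| **S** | polynomial growth | 2 | $Nh^4\to0$; drift: $Nh^5\to0$ |
| **Corrected S** | polynomial growth | 2 | $Nh^p\to0$ for some $p$ |

*Table 1. Conditions for efficiency in ergodic models, with our results in bold. The first two rows also allow state-dependent noise.*

We make four contributions.

1. We find the leading bias of the LT and S estimators in every dimension, and hence their sharp design conditions (Theorem 5.2 and Corollary 5.3).
2. We do so for $C^2$ drifts. An Itô–Taylor expansion of the Strang score to the required order would use four derivatives. We expand both forward and backward in time, so that no function is differentiated more than twice in $x$.
3. We remove the one-sided Lipschitz and invertibility assumptions. For the Lorenz system, we show that $Nh^4\to0$ is necessary and sufficient for a natural family of splittings (Section 6).
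4. We extend efficiency to every polynomial design, at linear expected cost and with no additional smoothness (Theorem 5.4).

Section 2 defines the model and the estimators. Sections 3 and 4 collect numerical and auxiliary properties, Section 5 states the asymptotic results, and Section 6 treats examples. The proofs for Sections 3–5 are in the Supplementary Material.

***Notation.*** We write $D\phi=[\partial_j\phi_i]_{i,j}$ for the Jacobian in $x$, $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\operatorname{sym}M=(M+M^\top)/2$. The space $\mathcal P^i$ consists of the $C^i$ functions whose derivatives of order $0,\dots,i$ grow at most polynomially.

A family $\phi_h$ is $O_i(c_h)$ if the $x$-derivatives of $\phi_h/c_h$ of order $0,\dots,i$ are continuous and bounded by $C(1+|x|)^C$, uniformly in small $h$ and in the parameter. It is $o_i(c_h)$ if they also tend to zero locally uniformly. A family is *regular* if it is continuous in $(x,\beta)$, is $O_0(1)$, and converges locally uniformly in $(x,\beta)$ as $h\to0$.

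For a functional $Y$ of the path, $\langle Y\rangle_N$ is the average of its time shifts by $0,h,\dots,(N-1)h$. A function $\chi$ is identified with $\chi(X_0)$, so that $\langle\chi\rangle_N=N^{-1}\sum_{k=1}^N\chi(X_{t_{k-1}})$.

## 2 Problem setup

Split the drift as
$$F=\ell+\mathbf N,\qquad \ell(x;\beta)=A(\beta)(x-b(\beta)).$$
The parameter is $\theta=(\beta,a)\in\overline\Theta_\beta\times\overline\Theta_a$, where $a=\Sigma\Sigma^\top$. The set $\Theta_\beta\subset\mathbb R^r$ is open, bounded and convex. The set $\Theta_a$ is open and bounded in a linear space $\mathcal V$ of symmetric matrices, for example all symmetric or all diagonal matrices. We write $a=\sum_j\varsigma_jE_j$ in a basis of $\mathcal V$. The true value $\theta_0$ is interior, and $g_i=\partial_{\beta_i}F(\cdot\,;\beta_0)$. Let $\Pi_a$ be the orthogonal projection of symmetric matrices onto $\mathcal V$ for the inner product $\operatorname{tr}(a^{-1}Ma^{-1}M')$.

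### 2.1 Assumptions

- **(A1)** $A$ and $b$ are $C^2$ on $\overline\Theta_\beta$. For $i,j\le2$ with $i+j\le3$, the derivatives $D^i\partial_\beta^j\mathbf N$ are continuous on $\mathbb R^d\times\overline\Theta_\beta$ and bounded by $C(1+|x|)^q$, for some $q\ge1$.
- **(A2)** Under $\theta_0$, the diffusion is non-explosive and has an invariant probability $\nu$ with moments of all orders.
- **(A3)** All matrices in $\overline\Theta_a$ are positive definite.
- **(A4)** $F(\cdot\,;\beta)=F(\cdot\,;\beta_0)$ implies $\beta=\beta_0$, and $C_\beta=[\nu(g_i^\top a_0^{-1}g_j)]_{i,j}$ is positive definite.

The mixed derivatives in (A1) and the moments in (A2) make explicit what PSD also use. Their proof differentiates $\operatorname{tr}D\mathbf N$ twice in $\beta$, applies the generator to $\partial_\beta\mathbf N$, and integrates functions of arbitrary polynomial growth against $\nu$.

### 2.2 Splitting schemes

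The flow of $\mathbf N$ may blow up, as the backward flow of $-x^3$ does. To make the estimators well defined on every sample, fix $\zeta\in C_c^\infty(\mathbb R^d)$ equal to one near the origin, and put
$$\mathbf N_h(x;\beta)=\zeta(h^{1/(2q)}x)\,\mathbf N(x;\beta).$$
Let $f_t$ and $\mu_t$, $t\in\mathbb R$, be the flows of $\mathbf N_h$ and $\ell$. One step of either scheme is
$$x\mapsto f_\tau\big(\mu_h(f_{h-\tau}(x))+\xi\big),\qquad \xi=\int_0^he^{A(h-t)}\Sigma\,dW_t\sim\mathcal N(0,\Omega_h),$$
with $\tau=0$ for LT and $\tau=h/2$ for S. We set $\kappa=1$ for LT and $\kappa=2$ for S.

### 2.3 Estimators

#### 2.3.1 Splitting estimators

Let $\widetilde Z_k=f_{-\tau}(X_{t_k})-\mu_h(f_{h-\tau}(X_{t_{k-1}}))$. The estimator $\hat\theta=(\hat\beta,\hat a)$ is any measurable minimizer of
$$\mathcal L_N(\theta)=N\log\det\Omega_h+\sum_{k=1}^N\widetilde Z_k^\top\Omega_h^{-1}\widetilde Z_k-2\sum_{k=1}^N\log\det Df_{-\tau}(X_{t_k}).\tag{2}$$

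**Remark.** Call a design *polynomial* if $Nh^p\to0$ for some $p$. For such designs, with probability tending to one, the cut-off has no effect on (2) for any $\theta$ (Section S1.5). Thus $\hat\theta$ is then the estimator defined and implemented by PSD. Their limit theorems are stated for a truncated expansion of (2), whereas we work with (2) itself.

A symmetric form of (2) is convenient. Define $u$ and $v$ by
$$x+hu(x)=\mu_{h/2}(f_{h-\tau}(x)),\qquad x-hv(x)=\mu_{-h/2}(f_{-\tau}(x)),$$
and set
$$Z(x,y;\beta)=y-x-hu(x)-hv(y),\qquad \Gamma=-\frac2h\log\det(I-hDv),$$
$$S_h(\theta)=\frac1h\int_{-h/2}^{h/2}e^{At}ae^{A^\top t}dt=a+h^2\Lambda+O(h^4),\qquad \Lambda=\tfrac1{12}\big(\operatorname{sym}(A^2a)+AaA^\top\big).$$
Write $Z=Z(X_0,X_h;\beta)$, $Q_N(\beta)=\langle h^{-1}ZZ^\top\rangle_N$ and $J_N(\beta)=\langle\Gamma(X_h)\rangle_N$. Since $Z=e^{-Ah/2}\widetilde Z_1$ and $\Omega_h=he^{Ah/2}S_he^{A^\top h/2}$,
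$$N^{-1}\mathcal L_N-d\log h=\log\det S_h+\operatorname{tr}(S_h^{-1}Q_N)+hJ_N.\tag{3}$$

#### 2.3.2 The corrected Strang estimator

The correction combines three known ideas: centring an estimating function (Bibby and Sørensen, 1995), randomized multilevel debiasing (Rhee and Glynn, 2015), and multi-step updating (Kamatani and Uchida, 2015).

Given $\theta$ and $x$, let $Y^\theta$ be the value at time $h$ of the solution of
$$dY_t=(\ell+\mathbf N_h)(Y_t;\beta)\,dt+a^{1/2}dW'_t,\qquad Y_0=x.\tag{4}$$
Let $Y^{\theta,l}$ be its approximation by $2^l$ Strang steps of size $2^{-l}h$, using the same $\mathbf N_h$ and the same Brownian motion $W'$. Put $\varphi(x,y)=(Z,\,ZZ^\top-hS_h(\theta))$, where $Z=Z(x,y;\beta)$ is the Strang residual.

Independently for each $k$, draw $W'$ and a level $l\ge1$ with probability $\pi_l\propto2^{-3l/2}$. With $x=X_{t_{k-1}}$, set
$$(\varphi_k^{(1)},\varphi_k^{(2)})=\varphi(x,X_{t_k})-\pi_l^{-1}\big[\varphi(x,Y^{\theta,l})-\varphi(x,Y^{\theta,l-1})\big].\tag{5}$$
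One update replaces $\theta$ by
$$\begin{aligned}\beta^+&=\beta+\big\langle\partial_\beta F^\top a^{-1}\partial_\beta F\big\rangle_N^{-1}\,\frac1T\sum_{k=1}^N\partial_\beta F(X_{t_{k-1}};\beta)^\top a^{-1}\varphi_k^{(1)},\\ a^+&=a+\Pi_a\frac1T\sum_{k=1}^N\varphi_k^{(2)}.\end{aligned}\tag{6}$$
We keep $\theta$ if (6) is undefined or leaves the parameter set. Let $\hat\theta^{(n)}$ be the result of $n$ updates started at the S estimator, each with fresh randomness. Since $\sum_l\pi_l2^l<\infty$, an update takes $O(N)$ Strang steps on average.

### 2.4 An example: the stochastic Lorenz system

Let $a=\operatorname{diag}(\sigma_1^2,\sigma_2^2,\sigma_3^2)$, let all $\beta_i>0$, and take
$$F(x,y,z)=\big(\beta_1(y-x),\ \beta_2x-y-xz,\ xy-\beta_3z\big).$$
This drift is not one-sided Lipschitz. However, $U=x^2+y^2+(z-\beta_1-\beta_2)^2$ satisfies
$$F\cdot\nabla U=-2\beta_1x^2-2y^2-2\beta_3z(z-\beta_1-\beta_2)\le C-cU$$
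with $c>0$. The generator $L$ therefore satisfies $LU^m\le C_m-c_mU^m$, with $c_m>0$, for every integer $m\ge1$. This gives (A2) (Khasminskii, 2012, Chapter 3). Assumptions (A1) and (A4) are immediate for any $C^2$ choice of $A$ and $b$.

## 3 One-step expansions and $L^p$ convergence

Put $(u_0,v_0)=(F/2,F/2)$ for S and $(u_0,v_0)=(\ell/2+\mathbf N,\ell/2)$ for LT. Write $u=u_0+hu_1$ and $v=v_0+hv_1$, and define
$$G=A\ell+2A\mathbf N+(D\mathbf N)\mathbf N,\qquad H=A^2\ell+3A^2\mathbf N+3A(D\mathbf N)\mathbf N+D[(D\mathbf N)\mathbf N]\mathbf N.$$

**Lemma 3.1.** *Assume (A1).*

1. *The families $u_1,v_1$ and their derivatives $D$, $\partial_\beta$, $D\partial_\beta$, $\partial_\beta^2$ are regular. Moreover, $u-u_0$ and $v-v_0$ are $o_2(1)$, and $\sup|hDv|\to0$.*
2. *For S, $u_1=G/8+o_1(1)$, $v_1=-G/8+o_1(1)$ and $u+v=F+\frac{h^2}{24}H+o_0(h^2)$. For LT, $u+v=F+\frac h2(DF)\mathbf N+o_0(h)$.*

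PSD proved that S has strong order one. We need a version on $[0,h]$ that is uniform in the cut-off.

**Proposition 3.2.** *Under (A1), $\|Y^{\theta,l}-Y^\theta\|_p=O_0(h^{3/2}2^{-l})$ for every $p\ge2$, uniformly in $l\ge0$.*

## 4 Auxiliary properties

From now on, (A1)–(A4) hold. All the estimators are equivariant under $x\mapsto\Sigma_0^{-1}x$, so **we use coordinates in which $\Sigma_0=I$**. Unless indicated otherwise, functions are evaluated at $\theta_0$.

Let $P_t$ be the semigroup of $L=\frac12\Delta+F\cdot\nabla$, and let $P_t^*$ be its adjoint in $L^2(\nu)$. Operators act on vectors componentwise. In Lemmas 4.1–4.4, the process is stationary, so $P_t^*\phi(X_t)=\mathbb E[\phi(X_0)\mid X_t]$.

**Lemma 4.1.** *The invariant probability is unique and ergodic. It has a positive $C^2$ density $\rho$, and $s=\nabla\log\rho\in\mathcal P^1$. For bounded Borel $\psi$ and $t>0$, we have $P_t\psi\in\mathcal P^2$, $\partial_tP_t\psi=LP_t\psi$, and*
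$$|\partial_t^mP_t\psi(x)|\le C_m\big(t^{-1}+(1+|x|)^{2q}\big)^m\sup|\psi|,\qquad m\ge1.\tag{7}$$

Put $\operatorname{div}_\nu w=\operatorname{div}w+s\cdot w$, so that $\nu(\operatorname{div}_\nu w)=0$ for $w\in\mathcal P^1$. With $\bar F=F-s/2$, the stationary Fokker–Planck equation reads $\operatorname{div}_\nu\bar F=0$. Define
$$L^*\phi=\tfrac12\Delta\phi+(s-F)\cdot\nabla\phi\quad(\phi\in\mathcal P^2),\qquad L^*s_i=\operatorname{div}_\nu(\partial_iF).$$

**Lemma 4.2.** *For scalar $\phi,\psi\in\mathcal P^2$ and the coordinate vectors $\mathbf e_i$,*
$$\phi L\psi-\psi L^*\phi=\operatorname{div}_\nu\big(\tfrac12\phi\nabla\psi-\tfrac12\psi\nabla\phi+\phi\psi\bar F\big),\tag{8}$$
$$s_iL\psi+\partial_iF\cdot\nabla\psi=\operatorname{div}_\nu\big(\tfrac12s_i\nabla\psi+(\bar F\cdot\nabla\psi)\mathbf e_i-\bar F\,\partial_i\psi\big).\tag{9}$$
*If $\phi\in\mathcal P^2$ or $\phi=s_i$, then $P_t^*\phi=\phi+\int_0^tP_\sigma^*L^*\phi\,d\sigma$.*

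The next lemma replaces mixing assumptions. Call a family of random variables *moment-bounded* if it is bounded in every $L^p$, $p<\infty$. Part 1 is related to the Riemann-sum bounds of Ganychenko and Kulik (2014), who use one time derivative of the transition density, and of Altmeyer and Chorowski (2018). Part 2 uses the forward–backward martingale decomposition of Lyons and Zheng (1988).

**Lemma 4.3.** *Let $p\ge2$ and $m\ge1$. The following hold uniformly in $0\le t\le h$.*

1. *If $\chi(X_0)$ is moment-bounded, then $\|\langle\chi(X_t)-\chi(X_0)\rangle_N\|_p=O(h^{1/4}T^{-1/2}+h^m)$.*
2. *If $w=O_1(1)$, then $\|\langle\operatorname{div}_\nu w\rangle_N\|_p=O(T^{-1/2}+h^m)$.*
3. *If $Y$ is a moment-bounded functional of the path on $[0,t]$, then $\langle Y-\mathbb E[Y|X_0]\rangle_N$ and $\langle Y-\mathbb E[Y|X_t]\rangle_N$ are $O(N^{-1/2})$ in $L^2$.*
4. *If $\chi_h$ is scalar and regular with limit $\chi$, then $\langle\chi_h\rangle_N\to\nu(\chi)$ and $\langle\chi_h(X_0)W_hW_h^\top/h\rangle_N\to\nu(\chi)I$ in probability, uniformly in $\beta$.*

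Write $Y\approx Y'$ if $\|\langle Y-Y'\rangle_N\|_1=o(T^{-1/2}+h^2)$. Up to $\approx$, we may thus condition a moment-bounded variable on either endpoint and move the resulting function to time zero. We may also discard $h\operatorname{div}_\nu w$ when $w=O_1(1)$.

**Lemma 4.4.** *Let $\phi,\psi$ be vector fields that differ from fixed elements of $\mathcal P^2$ by $o_2(1)$. Write $\mathbb E_0=\mathbb E[\,\cdot\mid X_0]$. Uniformly in $0<t\le h$,*
$$\mathbb E_0[\phi(X_0)\cdot\psi(X_t)]\approx\phi\cdot\psi+t\,\phi\cdot L\psi+\tfrac{t^2}2L^*\phi\cdot L\psi,\tag{10}$$
$$\tfrac1t\mathbb E_0[(X_t-X_0)\cdot\phi(X_0)]\approx\phi\cdot F+\tfrac t2\phi\cdot LF+\tfrac{t^2}6L^*\phi\cdot LF,\tag{11}$$
$$\tfrac1t\mathbb E_0[(X_t-X_0)\cdot\psi(X_t)]\approx F\cdot\psi+\operatorname{div}\psi+\tfrac t2\big[F\cdot L\psi+\operatorname{tr}(D\psi\,DF)\big]+\tfrac{t^2}6L^*(F-s)\cdot L\psi.\tag{12}$$

We now return to $X_0=x_0$. Define the martingale terms and the rate
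$$\lambda_N=\big[\langle h^{-1}g_i(X_0)\cdot W_h\rangle_N\big]_{i=1}^r,\qquad \eta_N=\langle h^{-1}W_hW_h^\top\rangle_N-I,\qquad \epsilon_N=T^{-1/2}+h^\kappa.$$
For S, let
$$V=\operatorname{sym}\big[\big(\tfrac14DG-\tfrac16(DF)^2\big)a_0\big]+\tfrac1{12}DF\,a_0\,DF^\top-\Lambda,\tag{13}$$
$$\begin{aligned}\gamma_i={}&\tfrac1{16}\nu\big(G\cdot(L^*g_i-Lg_i)+\operatorname{tr}[(DG-2(DF)^2)Dg_i]\big)\\&-\tfrac1{24}\nu\big(H\cdot g_i+L^*g_i\cdot LF+L^*(F+2s)\cdot Lg_i\big).\end{aligned}\tag{14}$$
For LT, let
$$V=\operatorname{sym}(D\mathbf N\,a_0),\qquad \gamma_i=\tfrac12\nu\big(g_i\cdot(L\mathbf N-(DF)\mathbf N)+\operatorname{tr}(V\partial_{\beta_i}A)\big).$$
We retain $a_0$ in $V$ because these two expressions are then valid in any coordinates.

**Proposition 4.5 (Moment expansions).**
$$Q_N(\beta_0)-S_h(\theta_0)=\eta_N+h^\kappa\nu(V)+o_P(N^{-1/2}+h^\kappa),\tag{15}$$
$$-\tfrac12\nabla_\beta\big(h^{-1}\operatorname{tr}Q_N+J_N\big)(\beta_0)=\lambda_N+h^\kappa\gamma+o_P(\epsilon_N).\tag{16}$$

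Under (A1), $J_N$ need not be twice differentiable in $\beta$. The next result takes the place of the usual Hessian argument. Let $K_N(\beta)=h^{-1}(Q_N(\beta)-Q_N(\beta_0))$. With $\widetilde F_\beta=F(\cdot\,;\beta)-F(\cdot\,;\beta_0)$, set
$$K(\beta)=\nu\big(\widetilde F_\beta\widetilde F_\beta^\top-2\operatorname{sym}D[v_0(\cdot\,;\beta)-v_0(\cdot\,;\beta_0)]\big),\qquad J(\beta)=2\nu(\operatorname{div}v_0(\cdot\,;\beta)).$$

**Proposition 4.6.** *In probability, $K_N\to K$ in $C^1(\overline\Theta_\beta)$ and $J_N\to J$ uniformly. For every random sequence $\delta=o_P(1)$,*
$$K_N(\beta_0+\delta)=K_N(\beta_0)+\nabla K_N(\beta_0)\delta+\tfrac12\nabla^2K(\beta_0)[\delta,\delta]+o_P(1)(\epsilon_N^2+|\delta|^2).$$
*The same expansion holds with $(J_N,J)$ in place of $(K_N,K)$.*

## 5 Asymptotics

### 5.1 Consistency

**Theorem 5.1.** *Assume (A1)–(A4), $h\to0$ and $Nh\to\infty$. Then the LT and S estimators converge to $\theta_0$ in probability.*

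### 5.2 Asymptotic normality

Let $C_\varsigma=[\frac12\operatorname{tr}(a_0^{-1}E_ia_0^{-1}E_j)]_{i,j}$. As in PSD, we call an estimator *efficient* if
$$\big(\sqrt{Nh}\,(\hat\beta-\beta_0),\ \sqrt N\,(\hat\varsigma-\varsigma_0)\big)\xrightarrow{d}\mathcal N\big(0,\operatorname{diag}(C_\beta^{-1},C_\varsigma^{-1})\big).\tag{17}$$
We call $\hat\beta$ efficient if the first marginal converges as stated. Define the bias constants by
$$B_a=\Pi_{a_0}\nu(V),\qquad (C_\beta B_\beta)_i=\begin{cases}\gamma_i-\frac12\operatorname{tr}[(B_a+\Lambda)\,\nu(Dg_i)]&\text{for S},\\[2pt] \gamma_i-\frac12\operatorname{tr}[B_a\,\partial_{\beta_i}A]&\text{for LT}.\end{cases}$$

**Theorem 5.2.** *Assume (A1)–(A4), $h\to0$ and $Nh\to\infty$. With $\kappa=1$ for LT and $\kappa=2$ for S,*
$$\hat\beta-\beta_0=C_\beta^{-1}\lambda_N+h^\kappa B_\beta+o_P\big((Nh)^{-1/2}+h^\kappa\big),$$
$$\hat a-a_0=\Pi_{a_0}\eta_N+h^\kappa B_a+o_P\big(N^{-1/2}+h^\kappa\big).$$
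*The vector formed by $\sqrt{Nh}\,C_\beta^{-1}\lambda_N$ and the coordinates of $\sqrt N\,\Pi_{a_0}\eta_N$ converges to the normal law in (17).*

**Corollary 5.3.** *Under the same assumptions:*

1. *The S estimator is efficient if $Nh^4\to0$, and the LT estimator is efficient if $Nh^2\to0$. If $B_a\ne0$, the respective condition is necessary.*
2. *The drift estimator is efficient if $Nh^5\to0$ for S, and if $Nh^3\to0$ for LT. If $B_\beta\ne0$, the respective condition is necessary.*

**Proof.** Sufficiency is immediate from Theorem 5.2. Suppose $B_a\neq0$ and $\sqrt Nh^\kappa\to c\in(0,\infty]$ along a subsequence. Along it, $\sqrt N(\hat a-a_0)$ has a limit with mean $cB_a\neq0$ if $c<\infty$, and is not tight if $c=\infty$. For the drift, use $\sqrt{Nh}\,h^\kappa$ instead. ∎

### 5.3 Arbitrary polynomial designs

**Theorem 5.4.** *Assume (A1)–(A4), $h\to0$, $Nh\to\infty$, and $Nh^p\to0$ for some $p$. For every fixed $n\ge1$,*
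$$\hat\beta^{(n)}-\beta_0=C_\beta^{-1}\lambda_N+o_P\big((Nh)^{-1/2}\big)+O_P(h^{2+n/2}),$$
$$\hat a^{(n)}-a_0=\Pi_{a_0}\eta_N+o_P\big(N^{-1/2}\big)+O_P(h^{2+n/2}).$$
*With $n_N=\lceil\log N/\log(1/h)\rceil$, the estimator $\hat\theta^{(n_N)}$ is efficient, and its updates take $O(N)$ Strang steps on average.*

## 6 Sharpness in examples

### 6.1 A cubic drift

Take $d=1$, $F=-\beta x^3$, $A=0$ and $\beta_0=a_0=1$. Then $\rho\propto e^{-x^4/2}$. The even moments $m_k=\nu(x^k)$ satisfy $m_{k+4}=\frac{k+1}2m_k$, so $m_4=\frac12$, $C_\beta=m_6=\frac32m_2$ and $m_{10}=\frac{21}4m_2$.

Here $g=F$, $s=2F$, $L^*=L$, $LF=3x^5-3x$, $G=3x^5$ and $H=-15x^7$. For S, (13) and (14) give $V=3x^4$ and $\gamma=-\frac{39}4m_2$. For LT, $V=-3x^2$ and $\gamma=\frac34$. Hence
$$(B_\beta,B_a)=\big(-5,\tfrac32\big)\ \text{ for S},\qquad (B_\beta,B_a)=\big(\tfrac1{2m_2},-3m_2\big)\ \text{ for LT}.$$
None of the four exponents in Corollary 5.3 can therefore be improved.

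### 6.2 Drifts with constant divergence

**Proposition 6.1.** *Suppose that, at $\beta_0$, the drift is not affine, $\operatorname{div}F$ is constant, and $A=\nu(DF)$. Then $\operatorname{tr}(a_0^{-1}B_a)>0$ for S.*

**Proof.** Take $a_0=I$. Since $I\in\mathcal V$, the projection preserves the trace. We have $\operatorname{tr}DG=\mathbf N\cdot\nabla\operatorname{div}F+\operatorname{tr}[(DF)^2]$, so (13) gives
$$\operatorname{tr}B_a=\tfrac16\big(\nu(|\operatorname{sym}DF|^2)-|\operatorname{sym}A|^2\big)=\tfrac16\nu(|\operatorname{sym}D\mathbf N|^2).$$
If this vanishes, then $\partial_i\partial_j\mathbf N_k$ is symmetric in $(i,j)$ and antisymmetric in $(j,k)$. It is then zero, and $F$ is affine. ∎

### 6.3 The Lorenz system

Linearize at $b=(0,0,z^\star)$, for any fixed $z^\star$, so that $A=DF(b;\beta)$. The first component of $\mathbf N$ is zero, and (13) gives, in the original coordinates,
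$$(B_a)_{11}=\tfrac13\sigma_1^2\,\nu\big([A\,D\mathbf N]_{11}\big)=\tfrac13\beta_1\sigma_1^2\,(z^\star-\nu(z)).$$
Uniqueness of $\nu$ and the symmetry $(x,y,z)\mapsto(-x,-y,z)$ give $\nu(x)=\nu(y)=0$. If $z^\star=\nu(z)$, we therefore have $A=\nu(DF)$, and Proposition 6.1 applies. In either case, $B_a\neq0$. **For every $z^\star$ and all positive parameter values, the S estimator is efficient if and only if $Nh^4\to0$.**

## 7 Conclusion

The biases of LT and S are of order $h$ and $h^2$. The condition $Nh^2\to0$ of PSD is thus sharp for LT, while S remains efficient under $Nh^4\to0$. A correction of linear expected cost reaches all polynomial designs under the same assumptions.

Our results are limited to additive, nondegenerate noise and to splittings that do not depend on the data. When a bias constant vanishes, we prove only sufficiency of the corresponding condition.

# Supplementary Material

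Section S1 contains the proofs. Section S2 states the classical results (F1)–(F4) that they use.

## S1 Proofs

### S1.1 Proofs for the splitting schemes

**Proof of Lemma 3.1.** The cut-off gives $h\sup(|\mathbf N_h|+|D\mathbf N_h|)=O(\sqrt h)$. Also, $\mathbf N_h-\mathbf N$ and its derivatives listed in (A1) are $O_0(h^m)$ for every $m$, and they vanish on any compact set for small $h$.

For $|t|\le h$, it follows that $f_t-x$ and $Df_t-I$ are uniformly $O(\sqrt h)$. Hence $\sup|hDv|\to0$. Gronwall's inequality for the variational equations shows that $(f_t-x)/t$ and its derivatives of order at most two in $(x,\beta)$ are $O_0(1)$. They converge locally uniformly to those of $\mathbf N$.

Let $\partial$ be a derivative of order at most two in $(x,\beta)$. By the chain rule, $\partial[\mathbf N_h(f_t)]-(\partial\mathbf N_h)(f_t)$ is a sum of products. Each contains a derivative of $\mathbf N_h$ of order at most two and at least one derivative of $f_t-x$.

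If $\partial\neq D^2$, then $\partial\mathbf N$ is $C^1$ in $x$. In this case, $t^{-1}\partial[\mathbf N_h(f_t)-\mathbf N_h]$ is $O_0(1)$ and converges locally uniformly. If $\partial=D^2$, continuity gives $\partial[\mathbf N_h(f_t)-\mathbf N_h]=o_0(1)$. Part 1 now follows from
$$hu=\mu_{h/2}(x)-x+e^{Ah/2}\int_0^{h-\tau}\mathbf N_h(f_t(x))\,dt$$
and the analogous formula for $v$.

For $j=1,2,3$, the derivative $\partial_t^j(\mu_t\circ f_t)$ equals $F$, $G$, $H$, respectively, up to $o_{3-j}(1)$, uniformly in $|t|\le h$. Taylor's formula at $t=\pm h/2$ proves part 2 for S. For LT, the same expansion gives $u_1=\frac12(DF)\mathbf N+\frac18A\ell+o_0(1)$ and $v_1=-\frac18A\ell+o_0(1)$. ∎

**Proof of Proposition 3.2.** Since $h|\mathbf N_h|\le1$ for small $h$, we have $\sup_{t\le h}|Y_t|\le C(1+|x|+\sup_{t\le h}|W'_t|)$. The orders below hold in $L^p$, with constants polynomial in $x$.

Let $h_l=2^{-l}h$, let $\Phi_i$ be the random map of the $i$th Strang step, and put $d_i=Y_{(i+1)h_l}-\Phi_i(Y_{ih_l})$. Compare the variation-of-constants formula for (4) with the first-order expansions of the two nonlinear half-steps. This gives
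$$d_i=\int_{ih_l}^{(i+1)h_l}\mathbf N_h(Y_t)\,dt-\frac{h_l}2\big[\mathbf N_h(Y_{ih_l})+\mathbf N_h(Y_{(i+1)h_l})\big]+O(h_l^2).$$
By Itô's formula, $d_i$ is a martingale difference of size $O(h_l^{3/2})$ plus $O(h_l^2)$. By (F4), its partial sums are $O(\sqrt h\,h_l)$.

Pathwise, $\Phi_i-\mathrm{id}$ has Lipschitz constant at most $C2^{-l}$. The global errors therefore satisfy
$$|e_n|\le\Big|\sum_{i<n}d_i\Big|+C2^{-l}\sum_{i<n}|e_i|,\qquad n\le2^l.$$
The discrete Gronwall inequality completes the proof. ∎

### S1.2 Proofs of Lemmas 4.1–4.4

**Proof of Lemma 4.1.** By (F1), every invariant probability has a positive density. Conditioning on a nontrivial invariant set would contradict this, so each is ergodic. Distinct ergodic laws are singular, so $\nu$ is unique.

The density solves $\frac12\Delta\rho-F\cdot\nabla\rho-(\operatorname{div}F)\rho=0$. Rescale the ball with centre $x$ and radius $R=(1+|x|)^{-q}$ to the unit ball. The coefficients become $RF$ and $R^2\operatorname{div}F$, which are bounded in $C^1$ uniformly in $x$. By (F2),
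$$R|\nabla\rho(x)|+R^2|D^2\rho(x)|\le C\rho(x).$$
Thus $s\in\mathcal P^1$.

For $P_t\psi$, apply (F3) after rescaling the parabolic cylinder of radius $R=\min\{\sqrt{t/2},(1+|x|)^{-q}\}$ at $(t,x)$. This gives $P_t\psi\in\mathcal P^2$ and (7) for $m=1$. The coefficients do not depend on time, so time difference quotients of solutions are solutions. By (F3), so are their limits. Repeating the estimate on $m$ nested cylinders gives (7). ∎

**Proof of Lemma 4.2.** Identity (8) follows from the product rule and $\operatorname{div}_\nu\bar F=0$. Since $\nabla s_i=\partial_is$, the right side of (9) expands to
$$\big(\tfrac12\partial_is+\partial_i\bar F\big)\cdot\nabla\psi+s_i\big(\tfrac12\Delta\psi+(\tfrac12s+\bar F)\cdot\nabla\psi\big),$$
which is its left side.

Integrating (8) and (9), with one more integration by parts for (9), gives $\nu(\phi L\psi)=\nu(\psi L^*\phi)$ for $\psi\in\mathcal P^2$ and both choices of $\phi$. For $\psi\in C_c^\infty$, Lemma 4.1 then gives $\frac d{dt}\nu(\phi P_t\psi)=\nu(L^*\phi\,P_t\psi)$ for $t>0$. Integration in $t$ proves the last claim. ∎

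**Proof of Lemma 4.3.** *Part 1.* Truncating $\chi$ at $\pm1/h$ changes it by $O(h^m)$ in $L^p$, so assume $|\chi|\le1/h$. Let $n=\lceil h^{-1/4}\rceil$, and fix an integer $n'\ge4(m+1)$. Let $c_0,\dots,c_{n'-1}$ be the Lagrange weights for interpolation at $t/h$ from the nodes $0,\dots,n'-1$. They are bounded and sum to one. Put
$$Y=\chi(X_{nh+t})-\sum_jc_j\chi(X_{(n+j)h}).$$
The interpolation error formula and (7) give
$$|\mathbb E_0Y|\le Ch^{-1}\big(n^{-1}+h(1+|X_0|)^{2q}\big)^{n'},$$
which is $O(h^m)$ in $L^p$.

Group the shifts of $Y-\mathbb E_0Y$ by their index modulo $n+n'$. Each group is a martingale difference sequence, so $\|\langle Y-\mathbb E_0Y\rangle_N\|_p=O(nN^{-1/2})$. Finally, $\langle Y-\chi(X_t)+\chi(X_0)\rangle_N$ telescopes and is $O(n/N)$ in $L^p$. Since $nN^{-1/2}=O(h^{1/4}T^{-1/2})$, the claim follows.

*Part 2.* The reversed process $\check X_t=X_{T-t}$ is Markov with semigroup $P_t^*$. By Lemma 4.2 for the coordinate functions,
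$$\check W_t=\check X_t-\check X_0-\int_0^t(s-F)(\check X_\sigma)\,d\sigma$$
is a continuous martingale. Its quadratic variation is $tI$, so it is a Brownian motion.

Add the Riemann sums for $\int w(X)\cdot dX$ and $\int w(\check X)\cdot d\check X$. Their sum converges to minus the covariation of $w(X)$ and $X$, that is, to $-\int_0^T\operatorname{div}w(X_t)\,dt$. Hence
$$\int_0^T\operatorname{div}_\nu w(X_t)\,dt=-\int_0^Tw(X_t)\cdot dW_t-\int_0^Tw(\check X_t)\cdot d\check W_t.$$
This is $O(\sqrt T)$ in $L^p$. Averaging part 1 over $t\in[0,h]$ converts the time average into $\langle\operatorname{div}_\nu w\rangle_N$.

*Part 3.* By the Markov property, the shifts are forward or backward martingale differences. They are therefore orthogonal.

*Part 4.* Dominated convergence lets us replace $\chi_h$ by $\chi$. For fixed $\beta$, use parts 1 and 3 and the ergodic theorem. Uniformity follows by taking a finite net, since $\nu(\sup_{|\beta-\beta'|\le c}|\chi(\cdot\,;\beta)-\chi(\cdot\,;\beta')|)\to0$ as $c\to0$. ∎

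**Proof of Lemma 4.4.** For $\chi\in\mathcal P^0$, path continuity and stationarity give $P_\sigma\chi\to\chi$ and $P_\sigma^*\chi\to\chi$ in every $L^p(\nu)$ as $\sigma\to0$. Thus Lemma 4.2 yields $P_\sigma^*\phi=\phi+\sigma L^*\phi+o(h)$ for $\sigma\le h$.

Conditioning $\phi(X_0)\cdot L\psi(X_\sigma)$ on each endpoint in turn gives $\phi\cdot P_\sigma L\psi\approx P_\sigma^*\phi\cdot L\psi$. Hence
$$\phi\cdot P_t\psi=\phi\cdot\psi+\int_0^t\phi\cdot P_\sigma L\psi\,d\sigma\approx\phi\cdot\psi+\int_0^t(\phi+\sigma L^*\phi)\cdot L\psi\,d\sigma,$$
which is (10). Averaging (10) over time with $\psi=F$ gives (11).

By Itô's formula, the left side of (12) is
$$\frac1t\int_0^t\mathbb E_0\big[(F\cdot\psi+\operatorname{div}\psi)(X_\sigma)+(X_\sigma-X_0)\cdot L\psi(X_\sigma)\big]d\sigma.$$
Up to $\approx$, we may condition on $X_\sigma$ instead and move to time zero. This replaces $X_\sigma-X_0$ by
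$$x-P_\sigma^*x=\sigma(F-s)+\tfrac{\sigma^2}2L^*(F-s)+o(h^2).$$
Finally, (9) and Lemma 4.3(2) give $-t\,s\cdot L\psi\approx t\operatorname{tr}(D\psi\,DF)$. This proves (12). ∎

### S1.3 Proof of the moment expansions

Here and in Section S1.4, the process is stationary. Section S1.5 removes this restriction.

**Proof of (15).** Fix a symmetric matrix $M$, and put $\Upsilon=h^{-2}(\mathbb E_0[Z\cdot MZ]-h\operatorname{tr}M)$. The family $h^{-3/2}(ZZ^\top-W_hW_h^\top)$ is moment-bounded. By Lemma 4.3(3),
$$\operatorname{tr}[M(Q_N(\beta_0)-I-\eta_N)]=h\langle\Upsilon\rangle_N+O_P(\sqrt{h/N}).\tag{S1}$$
With $w=u(X_0)+v(X_h)$, Itô's formula gives
$$\Upsilon=\frac2{h^2}\int_0^h\mathbb E_0[(X_t-X_0)\cdot MF(X_t)]\,dt-\frac2h\mathbb E_0[(X_h-X_0)\cdot Mw]+\mathbb E_0[w\cdot Mw].$$
Applying Lemma 4.4 to each term, we obtain
$$\begin{aligned}\Upsilon\approx{}&(F-u-v)\cdot M(F-u-v)+\operatorname{tr}[MD(F-2v)]\\&+h\Big\{(\tfrac13F-u)\cdot MLF+(2u-F)\cdot MLv+\operatorname{tr}[MD(\tfrac13F-v)DF]\Big\}+O_0(h^2).\end{aligned}$$
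For LT, the right side is $\operatorname{tr}(MD\mathbf N)+O_0(h)$. For S, Lemma 3.1 reduces it to
$$h\Big\{\tfrac14\operatorname{tr}(MDG)-\tfrac16F\cdot MLF-\tfrac16\operatorname{tr}[M(DF)^2]\Big\}+o_0(h).$$
The identity $\nu(L(F\cdot MF))=0$ gives $\nu(F\cdot MLF)=-\frac12\nu(\operatorname{tr}[M\,DF\,DF^\top])$.

Substitute in (S1) and use Lemma 4.3(4). The error hidden in $\approx$ contributes $o_P(hT^{-1/2}+h^3)$, and $hT^{-1/2}=\sqrt{h/N}$. Subtracting $S_h(\theta_0)-I=h^2\Lambda+O(h^4)$ gives (15). ∎

**Proof of (16).** Fix $i$, write a dot for $\partial_{\beta_i}$, and put $g=g_i$. The $i$th component of the left side of (16) is $\langle\Xi\rangle_N$, where
$$\Xi=h^{-1}Z\cdot(\dot u(X_0)+\dot v(X_h))-\operatorname{tr}[(I-hDv)^{-1}D\dot v](X_h).$$
Dynkin's formula gives, in every $L^p$,
$$\mathbb E_0Z=h(F-u-v)+\tfrac{h^2}2L(F-2v_0)+o(h^2).\tag{S2}$$

*Strang splitting.* Substitute $\dot u=g/2+h\dot u_1$ and $\dot v=g/2+h\dot v_1$. Then $\Xi=\Xi_0+\Xi_1$, where
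$$2\Xi_0=h^{-1}Z\cdot(g(X_0)+g(X_h))-\operatorname{tr}[(I-hDv)^{-1}Dg](X_h),$$
$$\Xi_1=Z\cdot\dot u_1(X_0)+Z\cdot\dot v_1(X_h)-h\operatorname{tr}[(I-hDv)^{-1}D\dot v_1](X_h).$$

We first show that $\Xi_1\approx0$. By (S2) and Lemma 3.1, $\mathbb E_0Z=o(h^2)$. By Lemma 4.2, as a function of $X_h$,
$$\mathbb E[Z\mid X_h]=x-P_h^*x-hP_h^*u-hv=-hs-\tfrac{h^2}2L^*s+o(h^2).$$
Condition the first term of $\Xi_1$ on $X_0$ and the second on $X_h$. This gives
$$\begin{aligned}\Xi_1&\approx-h\operatorname{div}_\nu\dot v_1-\tfrac{h^2}2\big(\dot v_1\cdot L^*s+\operatorname{tr}[DF\,D\dot v_1]\big)\\&=-h\operatorname{div}_\nu\big(\dot v_1+\tfrac h2(DF)\dot v_1\big)\approx0,\end{aligned}$$
where the equality uses the definition of $L^*s$.

Next, put $\Xi'=\Xi_0-h^{-1}g(X_0)\cdot W_h$. This family is moment-bounded, so we may condition it on $X_0$. Apply (11) and (12) to the increment in $Z$, apply (10) to the remaining products, and expand the inverse matrix:
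$$\begin{aligned}2\Xi'\approx{}&g\cdot F+\tfrac h2g\cdot LF+\tfrac{h^2}6L^*g\cdot LF\\&+g\cdot F+\operatorname{div}g+\tfrac h2\big[F\cdot Lg+\operatorname{tr}(Dg\,DF)\big]+\tfrac{h^2}6L^*(F-s)\cdot Lg\\&-2(u+v)\cdot g-h(u\cdot Lg+g\cdot Lv)-\tfrac{h^2}4(L^*F\cdot Lg+L^*g\cdot LF)\\&-\operatorname{div}g-h\operatorname{tr}(Dv\,Dg)-\tfrac{h^2}4\operatorname{tr}[(DF)^2Dg].\end{aligned}$$
By Lemma 3.1, the terms of order $1$ and $h$ cancel, leaving
$$\begin{aligned}2\Xi'\approx-h^2\Big\{&\tfrac1{12}H\cdot g+u_1\cdot Lg+g\cdot Lv_1+\operatorname{tr}(Dv_1Dg)+\tfrac14\operatorname{tr}[(DF)^2Dg]\\&+\tfrac1{12}L^*g\cdot LF+\tfrac1{12}L^*(F+2s)\cdot Lg\Big\}.\end{aligned}$$
The family $Lv_1$ need not be bounded. However, $hv_1=O_2(1)$, so (8) and Lemma 4.3(2) give $h^2g\cdot Lv_1\approx h^2v_1\cdot L^*g$. Now use $u_1=G/8+o_1(1)$, $v_1=-G/8+o_1(1)$ and Lemma 4.3(4). This yields $\langle\Xi'\rangle_N=h^2\gamma_i+o_P(\epsilon_N)$, with $\gamma_i$ as in (14).

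*Lie–Trotter splitting.* Here $v$ is affine, so $X_h-X_0=(I-hDv)^{-1}[Z+h(u+v)(X_0)]$. Put $M_h=D\dot v\,(I-hDv)^{-1}$, which tends to $\dot A/2$. Then
$$\Xi=h^{-1}Z\cdot\tilde g(X_0)+\operatorname{tr}[M_h(h^{-1}ZZ^\top-I)],\qquad \tilde g=\dot u+\dot v+hM_h(u+v)=g+O_0(h).$$
The family $h^{-1}(Z\cdot\tilde g-W_h\cdot g)$ is moment-bounded. By (S2), its conditional mean is $\frac h2g\cdot(L\mathbf N-(DF)\mathbf N)+o(h)$. Apply Lemma 4.3 to this term and (15) to the trace term. This gives (16). ∎

### S1.4 Proof of Proposition 4.6

Write $Z=W_h+h\varrho(\beta)$, where $\varrho=h^{-1}\int_0^hF(X_t;\beta_0)\,dt-u(X_0)-v(X_h)$. Up to a term free of $\beta$, we have $h^{-1}Q_N=M_N+R_N$, with
$$M_N=-2\operatorname{sym}\langle h^{-1}F(X_0;\beta)W_h^\top\rangle_N,$$
$$R_N=\Big\langle\varrho\varrho^\top-2\operatorname{sym}\Big\{\Big[\frac{v_0(X_h)-v_0(X_0)}h+u_1(X_0)+v_1(X_h)\Big]W_h^\top\Big\}\Big\rangle_N.$$
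Compare the summand of $R_N$ with
$$\widetilde F_\beta\widetilde F_\beta^\top(X_0)-2\operatorname{sym}[Dv_0(X_0)W_hW_h^\top/h].$$
By Lemma 3.1 and continuity of $D\partial_\beta^jv_0$ for $j\le2$, the $C^2(\overline\Theta_\beta)$ norm of the difference tends to zero in $L^1$. Lemma 4.3(4) gives $R_N-R_N(\beta_0)\to K$ in $C^2$, in probability.

By (F4), $\sup_\beta\|\partial_\beta^jM_N\|_{4r}=O(T^{-1/2})$ for $j\le2$. Morrey's inequality then bounds the $C^{1,3/4}$ norm of $M_N$ by $O_P(T^{-1/2})$. Its first-order Taylor remainder is thus $O_P(T^{-1/2})|\delta|^{7/4}=o_P(1)\epsilon_N|\delta|$. This proves both claims for $K_N$.

The family $\Gamma$ is regular with limit $2\operatorname{div}v_0$, so $J_N\to J$ uniformly. Expanding $\partial_\beta\Gamma=2\operatorname{tr}[(I-hDv)^{-1}D\partial_\beta v]$ gives
$$\partial_\beta\Gamma=\partial_\beta\widetilde\Gamma+2h\operatorname{div}_\nu\partial_\beta v_1+h^2\omega,\qquad \widetilde\Gamma=2\operatorname{div}v_0+h\operatorname{tr}[(Dv_0)^2]-2h\,s\cdot v_1,$$
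where $\omega$ is regular by Lemma 3.1.

The average of $\widetilde\Gamma$ converges to $J$ in $C^2$, and supplies the quadratic term. The average of $\omega$ converges uniformly to a continuous limit, so it contributes $o_P(1)h^2|\delta|$ to the Taylor remainder.

It remains to treat $U_N=2h\langle\operatorname{div}_\nu v_1(X_h)\rangle_N$. Lemma 4.3(2) gives $\sup_\beta\|\nabla U_N(\beta)\|_{4r}=O(h\epsilon_N)$. By Morrey's inequality,
$$|U_N(\beta_0+\delta)-U_N(\beta_0)|+|\nabla U_N(\beta_0)\delta|\le O_P(h\epsilon_N)|\delta|^{3/4}.$$
Since $\epsilon_N\ge h^2$,
$$h\epsilon_N|\delta|^{3/4}\le\sqrt h\,\epsilon_N^{5/4}|\delta|^{3/4}\le\sqrt h\,(\epsilon_N^2+|\delta|^2).$$
This proves the expansion of $J_N$. ∎

### S1.5 The initial condition and the cut-off

Let $X_0=x_0$. By non-explosion and Girsanov's theorem, $X_1$ has a Lebesgue density. Since $\rho>0$, the law of $(X_{1+t})_{t\ge0}$ is absolutely continuous with respect to the stationary law. All the preceding $o_P$ and $O_P$ bounds therefore remain valid for sums over $\lceil1/h\rceil<k\le N$.

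For the first $\lceil1/h\rceil$ terms, stop $X$ when it leaves a large ball. This changes the path on $[0,2]$ with arbitrarily small probability. These terms then contribute:

- $O_P(1/T)$ to averages of regular families, to $R_N$ in $C^2$, and to $\langle\Xi-h^{-1}g\cdot W_h\rangle_N$, since the stopped summands are moment-bounded;
- $O_P(1/T)$ to the $C^{1,3/4}$ norm of $M_N$, by (F4);
- $O_P(h/T)$ to $\sup_\beta|\nabla U_N|$;
- $O_P(\sqrt h/T)=o_P(N^{-1/2})$ to $Q_N(\beta_0)-I-\eta_N$.

All of these are negligible. Propositions 4.5 and 4.6, and Lemma 4.3(4), thus hold for $X_0=x_0$.

Under stationarity, (1) gives $\mathbb E\sup_{t\le1}|X_t|^m<\infty$. Hence $\sup_{t\le T}|X_t|=O_P(T^{1/m})$ for every $m$, and this bound transfers in the same way. For polynomial designs,
$$\sup_{t\le T}|X_t|=o_P(h^{-1/(2q)}).\tag{S3}$$
The flows in (2) move points by $O(\sqrt h)$. With probability tending to one, they therefore stay where $\mathbf N_h=\mathbf N$. This proves the remark in Section 2.3.1.

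### S1.6 Proof of consistency

By (15) and Proposition 4.6, the right side of (3) converges uniformly in probability to $\log\det a+\operatorname{tr}a^{-1}$. Its unique minimizer in $a$ is $I$, so $\hat a\to I$.

Let $\hat S=S_h(\beta_0,\hat a)$ and $\mathcal D_N(\delta)=T^{-1}[\mathcal L_N(\beta_0+\delta,\hat a)-\mathcal L_N(\beta_0,\hat a)]$. We have $S_h(\beta_0+\delta,\hat a)-\hat S=O(h^2|\delta|)$. Also, the gradient of $S\mapsto\log\det S+\operatorname{tr}(S^{-1}Q)$ is $S^{-1}(S-Q)S^{-1}$. Thus, uniformly in $\delta$,
$$\begin{aligned}\mathcal D_N(\delta)={}&\operatorname{tr}[\hat S^{-1}K_N(\beta_0+\delta)]+J_N(\beta_0+\delta)-J_N(\beta_0)\\&+O_P(h|\delta|)\big(|\hat S-Q_N(\beta_0)|+h|\delta|\big).\end{aligned}\tag{S4}$$
At $\beta=\beta_0+\delta$, its uniform limit is
$$\operatorname{tr}K(\beta)+J(\beta)-J(\beta_0)=\nu(|\widetilde F_\beta|^2).\tag{S5}$$
By (A4) and $\rho>0$, this vanishes only at $\beta_0$. Since $\hat\delta=\hat\beta-\beta_0$ minimizes $\mathcal D_N$, we obtain $\hat\delta\to0$ in probability. ∎

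### S1.7 Proof of asymptotic normality

Write $\Pi=\Pi_I$. The linear map $\mathcal T=S_h(\hat\beta,\cdot)$ equals $\mathrm{id}+O(h^2)$. Put $\tilde S=\mathcal T\hat a$. With probability tending to one, $\hat a$ is interior, and the first-order condition is
$$\operatorname{tr}\big[\tilde S^{-1}(\mathcal TE)\tilde S^{-1}(\mathcal T\hat a-Q_N(\hat\beta))\big]=0,\qquad E\in\mathcal V.$$
Since $\tilde S\to I$, this yields $\hat a-I=(\Pi+o_P(1))(Q_N(\hat\beta)-\mathcal TI)$. By Proposition 4.6, $Q_N(\hat\beta)-Q_N(\beta_0)=O_P(h|\hat\delta|)$. Then (15) gives
$$\hat a-I=\Pi\eta_N+h^\kappa B_a+o_P(N^{-1/2}+h^\kappa)+O_P(h|\hat\delta|).\tag{S6}$$
Up to $o_P(1)(\epsilon_N+|\hat\delta|)$, the matrix $\hat S-I$ therefore equals $h^2(B_a+\Lambda)$ for S and $hB_a$ for LT.

Insert Proposition 4.6 in (S4). By (S5), the quadratic term is $\delta^\top C_\beta\delta$. The coefficient of $\delta_i$ is
$$\partial_{\beta_i}(\operatorname{tr}K_N+J_N)(\beta_0)+\operatorname{tr}\big[(\hat S^{-1}-I)\,\partial_{\beta_i}K_N(\beta_0)\big].$$
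The first part is given by (16). In the second, $\partial_{\beta_i}K_N(\beta_0)\to-2\nu(\operatorname{sym}D\partial_{\beta_i}v_0)$. With $\delta^*=C_\beta^{-1}\lambda_N+h^\kappa B_\beta$, the definition of $B_\beta$ now gives, for every random $\delta=o_P(1)$,
$$\mathcal D_N(\delta)=\delta^\top C_\beta\delta-2\delta^\top C_\beta\delta^*+o_P(1)(\epsilon_N^2+|\delta|^2+|\hat\delta|^2).$$
We have $\delta^*=O_P(\epsilon_N)$. With probability tending to one, $\beta_0+\delta^*\in\Theta_\beta$, and so $\mathcal D_N(\hat\delta)\le\mathcal D_N(\delta^*)$. Therefore,
$$(\hat\delta-\delta^*)^\top C_\beta(\hat\delta-\delta^*)\le o_P(1)(\epsilon_N^2+|\hat\delta-\delta^*|^2),$$
which implies $\hat\delta=\delta^*+o_P(\epsilon_N)$. The last term in (S6) is then $O_P(\sqrt{h/N}+h^{\kappa+1})$. Both expansions of Theorem 5.2 follow.

Finally, $(\sqrt T\lambda_N,[\sqrt N\operatorname{tr}(E_j\eta_N)]_j)$ is a sum of martingale differences. Its predictable covariance tends to $\operatorname{diag}(C_\beta,4C_\varsigma)$, since odd Gaussian moments vanish. The conditional fourth moments sum to $O_P(1/N)$, so (F4) gives asymptotic normality. The coordinate vector of $\Pi\eta_N$ is $(2C_\varsigma)^{-1}[\operatorname{tr}(E_j\eta_N)]_j$, which yields the covariance in (17). ∎

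### S1.8 Proof of Theorem 5.4

Consider one update from a random $\theta=\theta_0+o_P(1)$. Write $\delta=\beta-\beta_0$ and $\alpha=a-I$. Expectations involving $Y^\theta$ are taken over the fresh randomness only.

*Simulation error.* The map $y\mapsto Z(x,y;\beta)$ is uniformly Lipschitz, and $\|Z(x,Y^\theta;\beta)\|_4=O_0(\sqrt h)$. By Proposition 3.2, the level difference in (5) has $L^2$ norm $O_0(h^{3/2}2^{-l})$. The subtracted term therefore has second moment $O_0(h^3)$, because $\sum_l\pi_l^{-1}4^{-l}<\infty$.

Its mean telescopes to $\mathbb E\varphi(x,Y^\theta)-\mathbb E\varphi(x,Y^{\theta,0})$. The last expectation is zero, since $Z(x,Y^{\theta,0};\beta)\sim\mathcal N(0,hS_h(\theta))$. Given the data and $\theta$, the draws are independent. Replacing them by their means thus changes the normalized sums in (6) by $O_P(\sqrt{h/N})$.

*Martingale part.* Let $\bar X_k$ be the endpoint of (4) at $\theta_0$, started at $x=X_{t_{k-1}}$ and driven by the increments of $W$ on $[t_{k-1},t_k]$. By (S3), with probability tending to one, $\bar X_k=X_{t_k}$ for all $k\le N$.

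For deterministic $\theta$, the variables $\varphi(x,\bar X_k)-\mathbb E\varphi(x,Y^{\theta_0})$ are martingale differences that do not depend on $a$. With $\Delta W_k=W_{t_k}-W_{t_{k-1}}$, they equal
$$\big(\Delta W_k+O(h),\ \Delta W_k\Delta W_k^\top-hI+O(h^{3/2})\big).$$
Under stationarity, these remainder bounds hold in every $L^p$, also after one differentiation in $\beta$. By (F4), the remainders contribute $O_P(N^{-1/2})$ and $O_P(\sqrt{h/N})$ to the two normalized sums, uniformly in $\theta$. Likewise, $T^{-1}\sum_k\partial_\beta F(X_{t_{k-1}};\beta)^\top a^{-1}\Delta W_k$ has Hölder norm $O_P(T^{-1/2})$ in $\theta$.

These bounds transfer to $X_0=x_0$ as in Section S1.5. At the random $\theta$, the martingale parts are therefore $\lambda_N+o_P(T^{-1/2})$ and $\eta_N+o_P(N^{-1/2})$.

*Remaining term.* It remains to expand $\mathbb E[\varphi(x,Y^{\theta_0})-\varphi(x,Y^\theta)]$. Drive both solutions by the same $W'$. The Lipschitz constant of the drift in (4) is $O(h^{-1/2})$, so Gronwall's inequality gives $\sup_{t\le h}|Y_t^\theta-Y_t^{\theta_0}|=O(\sqrt h\,|\theta-\theta_0|)$. Here and below, orders hold in $L^p$ with constants polynomial in $x$.

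Put $Z'=Z(x,Y^\theta;\beta)$ and $Z''=Z(x,Y^{\theta_0};\beta)$. Substituting the last bound in (4), and using the polynomial bounds on the derivatives, gives
$$Z'-Z''=(a^{1/2}-I)W'_h+h\widetilde F_\beta(x)+O(h^{3/2}|\theta-\theta_0|),\qquad Z'+Z''=(a^{1/2}+I)W'_h+O(h).$$
Since $Z'Z'^\top-Z''Z''^\top=\operatorname{sym}[(Z'-Z'')(Z'+Z'')^\top]$ and $\mathbb EW'_h=0$,
$$h^{-1}\mathbb E[\varphi(x,Y^{\theta_0})-\varphi(x,Y^\theta)]=-\Big(\widetilde F_\beta(x)+O_0(\sqrt h\,|\theta-\theta_0|),\ \ \alpha+O_0(\sqrt h\,|\alpha|+h|\delta|)\Big).$$

*Iteration.* Insert the three parts in (6). Use $\widetilde F_\beta=\partial_\beta F(\cdot\,;\beta)\delta+O_0(|\delta|^2)$ and $\Pi_a\alpha=\alpha$ to obtain
$$\beta^+-\beta_0=C_\beta^{-1}\lambda_N+o_P(T^{-1/2})+O_P(|\delta|^2+\sqrt h\,|\theta-\theta_0|),$$
$$a^+-I=\Pi\eta_N+o_P(N^{-1/2})+O_P(\sqrt h\,|\alpha|+h|\delta|).$$
In particular, the update is defined and stays in the parameter set with probability tending to one.

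Suppose that $|\delta|=O_P(T^{-1/2}+h^{2+n/2})$ and $|\alpha|=O_P(N^{-1/2}+h^{2+n/2})$. This holds for $n=0$ by Theorem 5.2. The last two displays then give the claimed expansions for $n+1$, and hence the same two bounds for $n+1$. The expansions follow by induction.

For a polynomial design, $n_N$ is bounded and $Nh^{4+n_N}\le h^4\to0$. This proves efficiency and the bound on the cost. ∎

## S2 Auxiliary properties

**(F1)** (Bogachev et al., 2015, Chapter 1, with interior elliptic regularity.) Let $F\in C^2$, and let a probability $\nu$ satisfy $\nu(L\psi)=0$ for all $\psi\in C_c^\infty$. Then $\nu$ has a strictly positive $C^2$ density, which solves $\frac12\Delta\rho=\operatorname{div}(\rho F)$.

**(F2)** (Harnack and Schauder estimates; Gilbarg and Trudinger, 2001, Theorems 8.20 and 6.2.) Let $w>0$ solve $\frac12\Delta w+b\cdot\nabla w+cw=0$ in the unit ball. Then $|\nabla w(0)|+|D^2w(0)|\le Cw(0)$, where $C$ depends only on $d$ and on bounds for the $C^1$ norms of $b$ and $c$.

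**(F3)** (Friedman, 1964, Chapter 3; Lorenzi and Bertoldi, 2007, Chapter 2.) Let $w$ be a classical solution of $\partial_tw=\frac12\Delta w+b(x)\cdot\nabla w$ in $(-1,0]\times B_1$. On $(-\frac14,0]\times B_{1/2}$, the Hölder norms of $w$, $\nabla w$, $D^2w$ and $\partial_tw$ are at most $C\sup|w|$, where $C$ depends only on $d$, the Hölder exponent and a bound for $\|b\|_{C^1}$. For a non-explosive diffusion with $C^1$ drift and bounded continuous $\psi$, the function $P_t\psi$ is a classical solution of $\partial_tw=Lw$ for $t>0$. The interior estimate and a monotone class argument extend this to bounded Borel $\psi$.

**(F4)** (Hall and Heyde, 1980, Chapters 2–3; Gilbarg and Trudinger, 2001, Chapter 7.)

- *Burkholder's inequality.* For martingale differences and $p\ge2$, $\|\sum_{k\le n}d_k\|_p\le C_p\sqrt n\max_k\|d_k\|_p$. The analogous bound holds for Brownian integrals.
- *Martingale central limit theorem.* The row sums of a martingale difference array converge to $\mathcal N(0,C)$ if, in probability, the predictable covariance tends to the constant matrix $C$ and the sum of the conditional fourth moments tends to zero.
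- *Morrey's inequality.* On a bounded convex domain in $\mathbb R^r$, the $\frac34$-Hölder seminorm of $w$ is at most $C\|\nabla w\|_{L^{4r}}$, and $\sup|w|\le C\|w\|_{W^{1,4r}}$.
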